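\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}{Corollary}[section]
\newtheorem{ques}{Question}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\veps}{\varepsilon}
\newcommand{\ks}{\kappa_\star}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Binary perceptron: all Lipschitz algorithms find \\ the same well-connected cluster}
\author{Claude}
\date{Autonomous unpublished manuscript}

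\begin{document}
\maketitle

\begin{abstract}
Typical solutions of the symmetric binary perceptron are isolated. Abbe, Li and Sly showed that at low density there is nevertheless a cluster of maximal diameter, the wide web, and that a majority algorithm reaches it. They asked whether other algorithms reach the same cluster, whether the web is unique, and whether it appears at the algorithmic threshold. We study these questions for Gaussian constraints, at every density. We prove that the solutions found by all Lipschitz algorithms are joined to each other by single coordinate flips, once the margin is relaxed by an arbitrarily small constant. Their common cluster can be recognized without reference to algorithms: it contains every antipodally symmetric sphere of solutions whose dimension exceeds a constant. We also show that the largest dimension of such a sphere jumps from $O(1)$ to a power of $n$ exactly at the algorithmic threshold. The proof uses Morse theory to turn a sphere of solutions into a martingale, and then deforms that martingale into an efficient algorithm.
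\end{abstract}

\section{Introduction}

The symmetric binary perceptron (SBP) was introduced in \cite{APZ19} as a two-sided version of the storage model studied in \cite{KM89}. Let $G$ be an $m$ by $n$ matrix with i.i.d.\ standard Gaussian entries, where $m=\lfloor\alpha n\rfloor$, and put $A=G/\sqrt n$. The solution space at margin $\kappa>0$ is
\begin{align*}
S_\kappa:=\{x\in\{\pm1\}^n:\ \|Ax\|_\infty\le\kappa\}.
\end{align*}
We fix the density $\alpha>0$ and vary $\kappa$, so that a smaller $\kappa$ gives a harder problem.

Almost all solutions are isolated \cite{PX21,ALS21}, and yet solutions can often be found efficiently. The explanation proposed in \cite{BIL15} is that algorithms are drawn to a rare, well-connected part of the solution space. Abbe, Li and Sly \cite{ALS22} confirmed this for small $\alpha$ and $\pm1$ entries. They found a cluster of diameter $n$, the \emph{wide web}, and showed that a multiscale majority algorithm ends in it. They then raised three questions. Does the web appear at the threshold for efficient algorithms? Is it unique, and in particular, do different algorithms end in the same cluster? Does it appear discontinuously?

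The algorithmic side is now well understood. After the overlap gap bounds of \cite{GKPX22}, Huang, Sellke and Sun \cite{HSS26} expressed the exact threshold of Lipschitz algorithms by a stochastic control problem; see \cite{ZS26} for the asymmetric model. Less is known about where algorithms land. The branching overlap gap method \cite{HS25,HSS26} attaches to each Lipschitz algorithm an ultrametric tree of approximate solutions, and stable algorithms that succeed with high probability avoid isolated solutions \cite{GHLS26}. These results do not compare two different algorithms, and they do not give paths of exact solutions. Such paths are studied heuristically in \cite{Bar25}, and the first question of \cite{ALS22} is recorded as open in \cite{GL26}.

Our main result is that all Lipschitz algorithms end in the same cluster, at every density, after an arbitrarily small relaxation of the margin. We prove it by identifying this cluster geometrically. A cluster has diameter $n$ exactly when it carries a circle of solutions that is symmetric under $x\mapsto-x$. We measure a cluster by the largest dimension of a symmetric \emph{sphere} that it carries. For webs of large dimension, all three questions have a positive answer: these webs appear exactly at the algorithmic threshold, they all belong to one cluster, and their dimension jumps there from $O(1)$ to $n^{\Omega(1)}$. We do not settle whether further webs of bounded dimension exist.

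\subsection{Landscape description and the dimension of a web}

Two algorithms may return nearly orthogonal solutions, with quite different empirical laws of $Ax$. The segment between them passes far from the solution space, so a connecting path has to be found indirectly. We build it in four steps.

First, changing the signs of rows and columns of $G$ does not change the problem, but it does change what an algorithm sees. Making these changes continuously sweeps out a symmetric sphere of approximate solutions through the output. Second, one can picture a symmetric sphere as the boundary of a soap film through the origin. Brownian motion on the film is a martingale that starts at $0$, always moves in many directions at once, and ends on the sphere. We obtain such a martingale from Morse theory. Third, a single efficient algorithm can take over from any point of this martingale and finish its job. Sliding the handover time from the end back to the start moves a point of the web to an output of our algorithm. Fourth, the instructions given to our algorithm can be interpolated, because the constraint $|\cdot|\le\kappa$ is convex. A continuous rounding map then turns the resulting path into a path of exact solutions.

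Several ingredients come from earlier work. The control problem and its budget constraint are those of \cite{HSS26}, who also obtain controls from the coordinates of a martingale. The use of many directions to obtain uniform concentration goes back to Subag \cite{Sub24}. Our algorithm belongs to the incremental family of \cite{Sub21,Mon19}; a spectral version that works from arbitrary states appears in \cite{ZS26}, as does a linear repair step like ours. The multiscale rounding follows the spirit of \cite{KR98,ALS22}, and the Markovian imitation of a martingale follows Gy\"ongy \cite{Gyo86}. The Morse argument is the classical one for $p$-convex domains \cite{HL13}. The topology of solution sets of continuous random problems has been studied by physics methods in \cite{Ken24}.

\subsection{Connectivity of learned solutions}

Independently trained neural networks are often joined by paths of low loss \cite{Dra18,Gar18}. For perceptrons, replica computations and experiments suggest more: the solutions found by algorithms are arranged around a core of solutions with better margin \cite{BLM21,Ann23}. Our results prove a form of both statements for the SBP. They need no overparametrization beyond what the algorithms themselves need, and the two solutions may come from unrelated training methods.

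\section{Results}

We begin with the geometric definitions. A \emph{cluster} of $S_\kappa$ is a connected component under single coordinate flips. Let $\bar S_\kappa$ be the union of those faces of $[-1,1]^n$ whose vertices all lie in $S_\kappa$. The connected components of $\bar S_\kappa$ correspond to the clusters.

\begin{defn}[Web]
For $k\ge1$, a \emph{$k$-web} is a continuous map $f$ from the unit sphere $\bS^k$ to $\bar S_\kappa$ with $f(-\theta)=-f(\theta)$. The \emph{dimension} of a cluster is the largest $k$ such that its component contains the image of a $k$-web, and is $0$ if there is none.
\end{defn}

A path from $x$ to $-x$, together with its negative, is a $1$-web. So the clusters of diameter $n$ are exactly those of dimension at least one.

\begin{defn}[Lipschitz algorithm]
A \emph{Lipschitz algorithm} is a sequence of maps $F(G,\omega)\in\bR^n$, with a seed $\omega$ independent of $G$, such that $\|F(G,\omega)-F(G',\omega)\|_2\le n^{1/3}\|G-G'\|_F$. It \emph{$\veps$-locates} $x$ if $\|x-F(G,\omega)\|_2\le\veps\sqrt n$.
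\end{defn}

This class contains the algorithms with dimension-free Lipschitz constant studied in \cite{HS25,HSS26}, such as gradient methods, Langevin dynamics and approximate message passing on bounded time scales. Since $F$ only has to locate a solution, it may be followed by any cleanup procedure that moves it by at most $\veps\sqrt n$. Our main theorem is the following.

\begin{thm}\label{t:unique}
Let $\alpha>0$ and $0<\kappa<\kappa'$. There exist $\veps>0$, an integer $k_0$, and a set $\cW=\cW(G)$ which is either empty or a cluster of $S_{\kappa'}$, with the following properties.\\
1. For every Lipschitz algorithm, with high probability, every $x\in S_\kappa$ that it $\veps$-locates lies in $\cW$.\\
2. With high probability, every cluster of $S_\kappa$ of dimension at least $k_0$ is contained in $\cW$.
\end{thm}

We next determine when this cluster exists. Let $g_1,g_2,\dots$ be independent standard Gaussians.

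\begin{defn}[Plan]
A \emph{plan} consists of an integer $T$, a number $\delta\in(0,1]$, an independent random label $\zeta$, and, for $j\le T$, bounded functions $w_j(\zeta,g_1,\dots,g_{j-1})\ge0$ and $\sigma_j(g_1,\dots,g_{j-1})\in[0,1]$, uniformly Lipschitz in the $g$'s, such that
\begin{align*}
\E w_j^2=1,\qquad \alpha\,\E(1-\sigma_j)^2<(\E w_j)^2.
\end{align*}
Its \emph{loss} at margin $\kappa$ is
\begin{align*}
\Big\|\,\Big|\sqrt\delta\sum_j w_jg_j\Big|-1\Big\|_{L^2}+\sqrt\alpha\,\Big\|\Big(\Big|\sqrt\delta\sum_j\sigma_jg_j\Big|-\kappa\Big)_+\Big\|_{L^2}.
\end{align*}
Let $\ks=\ks(\alpha)$ be the infimum of the margins at which there are plans of arbitrarily small loss.
\end{defn}

The first sum models an entry of $x$ and the second an entry of $Ax$. This is a time discretization of \cite[Definition 1.1]{HSS26}, with the endpoint condition turned into a penalty. We check in Section \ref{s:main} that $0<\ks<\infty$.

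\begin{thm}\label{t:threshold}
Let $\alpha>0$.\\
1. If $\kappa>\ks$, then with high probability $S_\kappa$ has a cluster of dimension at least $\lfloor n^{1/20}\rfloor$. For every $\veps>0$, a randomized polynomial time algorithm finds, with high probability, a point of such a cluster that is $\veps$-located by a Lipschitz algorithm.\\
2. If $\kappa<\ks$, there is a constant $k_0$ such that with high probability every cluster of $S_\kappa$ has dimension less than $k_0$. There is $\veps>0$ such that every Lipschitz algorithm $\veps$-locates a solution with probability $o(1)$.
\end{thm}

The characterization of dimension-free Lipschitz algorithms by this control problem is due to \cite{HSS26}. What is new in Theorem \ref{t:threshold} is the geometry of exact solutions, and our proofs do not use the results of that paper. Combining the two theorems shows that algorithms are never trapped away from the best algorithmic margin.

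\begin{cor}\label{c:core}
Let $\ks<\kappa_1\le\kappa<\kappa'$. There is $\veps>0$ such that for every Lipschitz algorithm, with high probability, every $x\in S_\kappa$ that it $\veps$-locates is joined by single flips inside $S_{\kappa'}$ both to $-x$ and to a point of $S_{\kappa_1}$.
\end{cor}

\subsection{Open problems}

Our results leave room for thin webs, about which we prove nothing.
\begin{ques}
Can one take $k_0=1$ in Theorems \ref{t:unique} and \ref{t:threshold}?
\end{ques}
This would extend both theorems to all clusters of diameter $n$. Our paths also use a little extra margin.
\begin{ques}
Does part 2 of Theorem \ref{t:unique} hold with $\kappa'=\kappa$?
\end{ques}
Finally, we use the symmetry of the constraints throughout, and Gaussian concentration in several places.
\begin{ques}
Do all Lipschitz algorithms find the same cluster in the asymmetric perceptron? Do the geometric statements hold for $\pm1$ entries?
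\end{ques}

\section{Martingale Algorithm}

For a vector $v$ of length $n$ or $m$, write $\av v=n^{-1}\sum_iv_i$ and $\|v\|_n=\av{v^2}^{1/2}$. Products and functions of vectors are entrywise, and $\cl$ is truncation to $[-1,1]$. Constants $C,c$ depend only on $\alpha$ and the margins, unless indicated. We work on the event $\|A\|_{\rm op}\le C_0:=2+\sqrt\alpha$, which has probability at least $1-e^{-cn}$. The \emph{defect} of $x\in\bR^n$ is
\begin{align*}
\Delta_\kappa(x):=\big\||x|-1\big\|_n+\big\|(|Ax|-\kappa)_+\big\|_n .
\end{align*}
It vanishes exactly on $S_\kappa$ and is $(1+C_0)$-Lipschitz for $\|\cdot\|_n$. The algorithm has two phases. The first finds a point of small defect, and the second rounds it.

\subsection{Following a strategy}

We need to start the algorithm from points that depend on $A$ in an arbitrary way. So we let each row and column have its own instructions.

\begin{defn}[Strategy]
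Let $L\ge2$. An \emph{$L$-strategy} $P$ consists of $T\le L$ step sizes $a_j\in[0,1]$, independent random labels $\zeta_1,\dots,\zeta_n$, and $L$-Lipschitz \emph{controls} $w_i^j:\bR^{j-1}\to[0,L]$ and $\sigma_r^j:\bR^{j-1}\to[0,1]$ for $i\le n$, $r\le m$, $j\le T$. The control $w^j_i$ may also depend on $\zeta_i$. Inside $\E$, controls are evaluated at $(g_1,\dots,g_{j-1})$. With $c_j:=\av{\E w^j}$, we require
\begin{align}\label{eq:strategy}
\av{\E(w^j)^2}=1,\qquad \rho_j:=\av{\E(1-\sigma^j)^2}^{1/2}/c_j\le1-1/L .
\end{align}
A point $x$ is \emph{$L$-bounded} if $\|x\|_\infty,\|Ax\|_\infty\le L$. The loss of $P$ from $x$ is
\begin{align*}
\cL_\kappa(x,P):=\Big\langle\E\Big(\Big|x+\sum_ja_jw^jg_j\Big|-1\Big)^2\Big\rangle^{1/2}+\Big\langle\E\Big(\Big|Ax+\sum_ja_j\sigma^jg_j\Big|-\kappa\Big)_+^2\Big\rangle^{1/2}.
\end{align*}
\end{defn}

The first condition gives $1/L\le c_j\le1$. A plan yields an $L$-strategy, for some $L$, by giving all rows and columns the same instructions and taking $a_j=\sqrt\delta$. Its loss from $0$ tends to the loss of the plan.

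For $w\in\bR^n$ and $u\in\bR^m$, let $W,U$ be the corresponding diagonal matrices. Define $Z_0=I_n$, $Y_{-1}=0$ and
\begin{align}\label{eq:rec}
Y_s=AWZ_s-\av w\,UY_{s-1},\qquad Z_{s+1}=A^\top UY_s-\av u\,WZ_s .
\end{align}
Fix a large integer $M$, and put $Z=\sum_{s=0}^MZ_s$ and $Y=\sum_{s=0}^MY_s$. Summing the first equation gives
\begin{align}\label{eq:identity}
AWZ=(I+\av w U)Y-\av w\,UY_M .
\end{align}
The first phase runs as follows, with independent seeds $\xi^1,\dots,\xi^T\sim N(0,I_n)$.
\begin{itemize}
\item Round $0$. Sample the labels.
\item Round $j$. Evaluate $w^j_i$ at $(z_i^1,\dots,z_i^{j-1})$ and $\sigma_r^j$ at $(y_r^1,\dots,y_r^{j-1})$. Form $Z,Y$ from $w=w^j$ and $u=(\sigma^j-1)/c_j$. Set $z^j=(1-\rho_j^2)^{1/2}Z\xi^j$ and $y^j=(1-\rho_j^2)^{1/2}Y\xi^j$.
\item Output $x+\sum_ja_jw^jz^j$.
\end{itemize}

\begin{lem}\label{l:track}
For every $L$ and $\eta>0$ there are $M$ and $c>0$ such that, with high probability, $A$ has the following property. For every $L$-strategy $P$ and every $L$-bounded $x$, the output has defect at most $\cL_\kappa(x,P)+\eta$, with probability at least $1-e^{-cn}$ over the labels and seeds.
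\end{lem}

\subsection{Rounding}

Let $Q_\kappa=\{y\in[-1,1]^n:\|Ay\|_\infty\le\kappa\}$. Suppose that $\Delta_\kappa(x)\le\veps$. Put $x^0=x$, $\veps_s=2^{-s}\veps$, $\kappa^{(0)}=\kappa$ and $\kappa^{(s+1)}=\kappa^{(s)}+\veps_s^{1/4}$. Let $R$ be the first index with $\veps_R\le n^{-1/4}$.
\begin{itemize}
\item Round $s$, for $0\le s\le R$. Let $y^s$ be the Euclidean projection of $x^s$ onto $Q_{\kappa^{(s)}}$. Sample thresholds $\tau^s$ uniformly from $[-1,1]^n$ and set $x^{s+1}=\cl\big(y^s+n(y^s-\tau^s)\big)$.
\item Output $x^{R+1}$.
\end{itemize}
This is randomized rounding, made continuous so that it can be applied to a whole family at once.

Call a map $f$ on a subset of $\bS^k$ \emph{tame} if $\|f(\theta)-f(\theta')\|_2\le e^{\log^2n}\|\theta-\theta'\|_2^{1/2}$. For $k\le n^{1/20}$, such a set has a net of mesh $e^{-\log^3n}$ with at most $\exp(n^{1/15})$ points. So an estimate that fails at each fixed $\theta$ with probability at most $\exp(-n^{1/10})$ holds on the net with high probability. If the quantities involved are $\frac12$-H\"older with constant $e^{O(\log^2n)}$, it then holds everywhere, with error $n^{-\omega(1)}$. We call this the \emph{net argument}.

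\begin{lem}\label{l:round}
Let $0<\kappa<\kappa'$. There is $\veps_*>0$, depending only on $\alpha$, $\min(\kappa,1)$ and $\kappa'-\kappa$, such that with high probability $A$ has the following properties.\\
1. Fix $\veps\le\veps_*$. If $\Delta_\kappa(x)\le\veps$, then with probability at least $1-\exp(-n^{1/10})$ the output lies in a face of $\bar S_{\kappa'}$ of dimension at most $n^{1/3}$, and $\|x^{R+1}-x\|_n\le C\sqrt\veps$.\\
2. Let $\Theta$ be an arc of $\bS^1$, or $\bS^k$ with $k\le n^{1/20}$. If $f:\Theta\to\bR^n$ is tame and $\Delta_\kappa(f)\le\veps_*$ on $\Theta$, there is a continuous $\hat f:\Theta\to\bar S_{\kappa'}$ which equals $f$ wherever $f\in S_\kappa$. If $\Theta=\bS^k$ and $f$ is odd, then so is $\hat f$.
\end{lem}

Both lemmas are proved in Section \ref{s:lemmas}.

\section{Sphere indexed solutions}

\subsection{From an algorithm to a web}

\begin{lem}\label{l:gauge}
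Let $0<\kappa<\kappa'$. There is $\veps>0$ such that for every Lipschitz algorithm, with high probability, every $x\in S_\kappa$ that it $\veps$-locates lies in a cluster of $S_{\kappa'}$ of dimension at least $k=\lfloor n^{1/20}\rfloor$.
\end{lem}

\begin{proof}
Our bounds will be uniform in $F$, so we may fix the seed. We may also replace $F$ by $\cl(F)$, which is closer to every sign vector. Let $\eta=\veps_*/4$ and $\veps=\eta/(1+C_0)$. If a solution is $\veps$-located, then $\Delta_\kappa(F(G))\le\eta$. We may assume that this event has probability at least $1/n$. On $\{\|A\|_{\rm op}\le C_0\}$, the function $G\mapsto\Delta_\kappa(F(G))$ is $Cn^{-1/6}$-Lipschitz. Gaussian concentration, applied to a Lipschitz extension, gives
\begin{align}\label{eq:reliable}
\bP\big(\Delta_\kappa(F(G))>2\eta\big)\le\exp(-n^{1/4}).
\end{align}

Fix $\theta_0\in\bS^k$. There are odd $n^{O(1)}$-Lipschitz maps $d:\bS^k\to[-1,1]^n$ and $e:\bS^k\to[-1,1]^m$ whose entries all equal $1$ at $\theta_0$, and which have at most $n^{1/3}$ entries outside $\{\pm1\}$ at each $\theta$. Indeed, take each entry to be $\pm\cl(n^2\,\xi\cdot\theta)$, with its own standard Gaussian vector $\xi$ and with the sign of $\xi\cdot\theta_0$. Since $\bP(|\xi\cdot\theta|\le2n^{-2})\le2n^{-2}$, the net argument shows that this works with high probability. Fix such maps.

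Let $G'$ be an independent copy of $G$. With $\beta_{ri}=e_r(\theta)d_i(\theta)$, define
\begin{align*}
G(\theta)_{ri}=\beta_{ri}G_{ri}+(1-\beta_{ri}^2)^{1/2}G'_{ri},\qquad f(\theta)=d(\theta)\,F(G(\theta)).
\end{align*}
The matrix $G(\theta)$ is even in $\theta$. So $f$ is odd, and $f(\theta_0)=F(G)$. With high probability $f$ is $\frac12$-H\"older with constant $n^{O(1)}$.

For fixed $\theta$, the matrix $G(\theta)$ is standard Gaussian, and $G_{ri}=\beta_{ri}G(\theta)_{ri}+(1-\beta_{ri}^2)^{1/2}G''_{ri}$ with $G''$ standard Gaussian and independent of $G(\theta)$. Writing $v=F(G(\theta))$, we get
\begin{align*}
Af(\theta)=e\cdot n^{-1/2}G(\theta)(d^2v)+N .
\end{align*}
Given $G(\theta)$, the entries of $N$ are independent centered Gaussians. Their variance is at most $n^{-2/3}$ when $|e_r|=1$, and at most $1$ otherwise. Also $\|d^2v-v\|_n\le n^{-1/3}$. By \eqref{eq:reliable} for $G(\theta)$, we have $\Delta_\kappa(f(\theta))\le2.5\eta$ with probability at least $1-2\exp(-n^{1/4})$. By the net argument, with high probability $\Delta_\kappa(f)\le3\eta$ everywhere.

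Now let $x\in S_\kappa$ be $\veps$-located. The map $f(\theta)+(\theta\cdot\theta_0)(x-F(G))$ is odd and tame, has defect at most $4\eta=\veps_*$, and equals $x$ at $\theta_0$. Lemma \ref{l:round} turns it into a $k$-web through $x$.
\end{proof}

\subsection{From a web to a martingale}

Let $\Gamma_k$ be the set of positive semidefinite $n$ by $n$ matrices $\Sigma$ with $\tr\Sigma=n$ and $\|\Sigma\|_{\rm op}\le n/k$. A Gaussian step with such a covariance is spread over at least $k$ directions. The next lemma does not involve $A$, and $\dist$ is the unnormalized Euclidean distance.

\begin{lem}\label{l:hull}
Let $1\le k\le n$, and let $K$ be the image of an odd continuous map $\bS^k\to\bR^n$. For every $\eta>0$ there are a martingale $X_t=\int_0^t\Sigma_s^{1/2}dB_s$ with $\Sigma_s\in\Gamma_k$, and a bounded stopping time $\tau$, such that $\E\dist(X_\tau,K)\le\eta$.
\end{lem}

\begin{proof}
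With $\xi\sim N(0,I_n)$, define
\begin{align*}
V_0(x)=-\dist(x,K),\qquad V_{l+1}(x)=\max_{s\in[0,1],\ \Sigma\in\Gamma_k}\E V_l\big(x+\sqrt s\,\Sigma^{1/2}\xi\big).
\end{align*}
These functions are even, $1$-Lipschitz, nonpositive and nondecreasing in $l$. Their limit $V$ vanishes on $K$ and satisfies $V(x)\ge\E V(x+\sqrt s\,\Sigma^{1/2}\xi)$ for all such $s$ and $\Sigma$. It suffices to show that $V(0)=0$. Indeed, then $V_l(0)\ge-\eta$ for some $l$. We follow measurable maximizers for $l$ steps, running a Brownian motion of covariance $\Sigma$ for time $s$ in each. We let $\tau$ be the total time, and put $\Sigma_t=I$ afterwards.

Suppose that $V(0)<0$. Convolve $V$ with a smooth even probability density supported in the ball of radius $\gamma$, and call the result $\tilde V$. It satisfies the same inequality as $V$. Letting $s\to0$ with $\Sigma=(n/k)\Pi$ gives $\tr(\Pi\nabla^2\tilde V)\le0$ for every orthogonal projection $\Pi$ of rank $k$. So the $k$-th largest eigenvalue of $\nabla^2\tilde V$ is nonpositive. The even function $\Phi(x)=\gamma\|x\|_2^2-\tilde V(x)$ therefore has, at every point, at least $n-k+1$ Hessian eigenvalues that are at least $2\gamma$. It also tends to infinity with $\|x\|_2$.

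For small $\gamma$ we have $\max_K\Phi<\Phi(0)$. Choose a regular value $b$ strictly between them. The set $\{\Phi\le b\}$ is compact, contains $K$ and avoids $0$. So its quotient $\mathcal M$ by $x\mapsto-x$ is a compact manifold with boundary. A $C^2$-small perturbation of $\Phi$ in the interior of $\mathcal M$ is a Morse function whose critical points have index at most $k-1$. A compact sublevel set of a Morse function is homotopy equivalent to a CW complex with one $i$-cell for each critical point of index $i$ \cite[\S3]{Mil63}. Hence $H^k(\mathcal M;\mathbb Z_2)=0$.

Let $\omega\in H^1(\mathcal M;\mathbb Z_2)$ be the class of the double cover $\{\Phi\le b\}\to\mathcal M$. The odd map induces a map $\bR P^k\to\mathcal M$ which pulls $\omega$ back to the generator of $H^1(\bR P^k;\mathbb Z_2)$. The $k$-th power of that generator is nonzero, while $\omega^k=0$. This is a contradiction.
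\end{proof}

\subsection{From a martingale to strategies}

The following lemma says that our algorithm can take over at any point along a typical path of the martingale. It is proved in Section \ref{ss:extract}.

\begin{lem}\label{l:extract}
For every $\kappa>0$ and $\veps\in(0,1/2)$ there are $k,T,L$ and $\delta\le\veps^2$ such that the following holds with high probability. For every cluster $\cC$ of $S_\kappa$ of dimension at least $k$, there are $v\in\cC$, $L$-bounded points $x_0=0,x_1,\dots,x_T$, and $L$-strategies $P_0,\dots,P_T$ with $T$ steps, such that:\\
1. $P_l$ has step sizes $a_j=\sqrt\delta\,\mathbf 1\{j>l\}$, and $\cL_\kappa(x_l,P_l)\le C\veps$.\\
2. $\|x_l-x_{l-1}\|_n\le\veps$ for $1\le l\le T$, and $\|x_T-v\|_n\le C\veps$.\\
3. $P_0$ comes from a plan.
\end{lem}

\subsection{Interpolating between strategies}

\begin{lem}\label{l:mix}
Fix $L$ and $\veps>0$, and let $M$ and $A$ be as in Lemma \ref{l:track} with $\eta=\veps$. Let $P,P'$ be $L$-strategies with the same number of steps and with step sizes $a,a'$. Let $x,x'$ be $L$-bounded. Suppose that
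\begin{align*}
\cL_\kappa(x,P),\quad\cL_\kappa(x',P'),\quad\|x-x'\|_n,\quad\|a-a'\|_2
\end{align*}
are all at most $\veps$. Run both strategies with the same seeds and independent labels. With probability $1-o(1)$, the two outputs are joined by a path of defect at most $C\veps$ which is $\frac12$-H\"older with constant $n^{O(1)}$.
\end{lem}

\begin{proof}
For $\lambda\in[0,1]$, interpolate the starting points and step sizes linearly, to get $x_\lambda$ and $a_\lambda$. Martingale increments are orthogonal, so the loss is $C$-Lipschitz in $(x,a)$ for the norms above. Thus the controls of $P$ and those of $P'$ both have loss at most $C\veps$ when used with $(x_\lambda,a_\lambda)$.

We average the row controls, and we switch the column controls one column at a time. Add to the label of column $i$ an independent uniform $N_i\in\{0,\dots,n-1\}$, and let $\chi_i$ be $n\lambda-N_i$ truncated to $[0,1]$. Then $\E\chi_i=\lambda$ and $\bP(0<\chi_i<1)\le1/n$. Define $P_\lambda$ by
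\begin{align*}
w^j_{\lambda,i}=\big((1-\chi_i)(w_i^j)^2+\chi_i(w_i'^j)^2\big)^{1/2},\qquad \sigma^j_\lambda=(1-\lambda)\sigma^j+\lambda\sigma'^j .
\end{align*}
These controls are $L$-Lipschitz and satisfy $\av{\E(w_\lambda^j)^2}=1$. By concavity of the square root, $\av{\E w_\lambda^j}\ge(1-\lambda)c_j+\lambda c_j'$. The triangle inequality then gives the second condition in \eqref{eq:strategy}. So $P_\lambda$ is an $L$-strategy.

The row part of the loss is convex in $\sigma$. The square of the column part is at most the weighted average of its values for the two sets of controls, plus $O_L(1/n)$. Hence $\cL_\kappa(x_\lambda,P_\lambda)\le C\veps$. When $\max_j\|\xi^j\|_2\le n$, the output is $\frac12$-H\"older in $\lambda$ with constant $n^{O(1)}$, since it is computed from the controls in a bounded number of $n^{O(1)}$-Lipschitz operations. Lemma \ref{l:track} and the net argument finish the proof.
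\end{proof}

\section{Proof of Theorem \ref{t:unique} and Theorem \ref{t:threshold}}\label{s:main}

\begin{proof}[Proof of Theorem \ref{t:unique}]
Put $\bar\kappa=(\kappa+\kappa')/2$. Let $\veps_*$ be given by Lemma \ref{l:round} for the margins $\bar\kappa<\kappa'$. Apply Lemma \ref{l:extract} at margin $\bar\kappa$, with accuracy $\veps_1$ a small multiple of $\veps_*$, and let $k_0$ be the resulting $k$. Fix $A$ satisfying the conclusions of Lemmas \ref{l:track}, \ref{l:round} and \ref{l:extract}.

Let $\cC,\cC'$ be clusters of $S_{\bar\kappa}$ of dimension at least $k_0$. Lemma \ref{l:extract} gives $v\in\cC$, $v'\in\cC'$ and a sequence
\begin{align*}
(x_T,P_T),\ \dots,\ (x_1,P_1),\ (0,P_0),\ (0,P_0'),\ (x_1',P_1'),\ \dots,\ (x_T',P_T').
\end{align*}
Consecutive terms satisfy the hypothesis of Lemma \ref{l:mix} with $\veps=C\veps_1$. Run all of these strategies with the same seeds. Their number is bounded, so for some choice of seeds and labels all consecutive outputs are joined by paths of defect at most $C\veps_1$. The first and last outputs are $x_T$ and $x_T'$, because their step sizes vanish. Adding the segments from $v$ to $x_T$ and from $x_T'$ to $v'$ gives a tame path from $v$ to $v'$ on which $\Delta_{\bar\kappa}\le C\veps_1\le\veps_*$. By Lemma \ref{l:round}, $v$ and $v'$ are joined inside $\bar S_{\kappa'}$.

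So all clusters of $S_{\bar\kappa}$ of dimension at least $k_0$ lie in one cluster of $S_{\kappa'}$. Call it $\cW$, and put $\cW=\emptyset$ if there are no such clusters or if $A$ is exceptional. Part 2 follows because $\bar S_\kappa\subset\bar S_{\bar\kappa}$. Part 1 follows from Lemma \ref{l:gauge} for the margins $\kappa<\bar\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:threshold}]
Let $\kappa<\ks$. The losses of all plans at margin $\kappa$ are bounded below by a positive constant. For small $\veps$, this rules out the strategy $P_0$ of Lemma \ref{l:extract}. So with high probability no cluster has dimension $k$ or more. Applying this at a margin $\kappa'\in(\kappa,\ks)$, together with Lemma \ref{l:gauge}, proves the statement about algorithms.

Now let $\ks<\kappa_1<\kappa_2<\kappa$. Choose a plan of small loss $\eta$ at margin $\kappa_1$, and run it from $0$. By Lemma \ref{l:track}, the output has $\Delta_{\kappa_1}\le3\eta$ with high probability. Round it, and take a vertex of the smallest face containing the result. By Lemma \ref{l:round}, this gives $x\in S_{\kappa_2}$ within $C\sqrt\eta$ of the output in $\|\cdot\|_n$. The computation uses $O(1)$ matrix-vector products, $O(n)$ evaluations of the fixed functions of the plan, and $O(\log n)$ convex quadratic programs. So it takes polynomial time.

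The first phase agrees with a Lipschitz algorithm with high probability. To see this, project $A$ onto the convex set $\{\|A\|_{\rm op}\le C_0\}$, and truncate the entries of each vector $Z_s\xi^j$ and $Y_s\xi^j$ at $\log n$ as it is computed from \eqref{eq:rec}. Given the earlier rounds, these vectors are centered Gaussians with bounded covariance, so with high probability nothing changes. For fixed seeds and labels, the modified map is a composition of a bounded number of $(\log n)^{O(1)}$-Lipschitz operations. For small $\eta$, Lemma \ref{l:gauge} with the margins $\kappa_2<\kappa$ now shows that the cluster of $x$ in $S_\kappa$ has dimension at least $\lfloor n^{1/20}\rfloor$.
\end{proof}

We have $\ks>0$, since $\E|S_\kappa|\to0$ for small $\kappa$. We also have $\ks<\infty$. Indeed, for large $\kappa$ the constant map $F=(1,\dots,1)$ has defect at most $\veps_*/4$ with high probability, where $\veps_*$ belongs to the margins $\kappa<\kappa+1$ and does not depend on $\kappa\ge1$. Rounding the map $f$ from the proof of Lemma \ref{l:gauge} then gives webs of unbounded dimension at margin $\kappa+1$.

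\begin{proof}[Proof of Corollary \ref{c:core}]
By Theorem \ref{t:threshold}, with high probability $S_{\kappa_1}$ has a cluster of dimension at least $k_0$. This cluster is symmetric under $x\mapsto-x$, and it is contained in $\cW$ by part 2 of Theorem \ref{t:unique}. Hence $\cW=-\cW$ and $\cW$ meets $S_{\kappa_1}$. Now apply part 1.
\end{proof}

\section{Proofs of Lemmas}\label{s:lemmas}

We use Gordon's inequality \cite{Gor85} in the following form \cite{TOH15}. Let $H$, $g$ and $h$ have independent standard Gaussian entries, let $v$ and $y$ range over compact sets, and let $\psi$ be continuous. Then for every $t$,
\begin{align}\label{eq:gordon}
\bP\Big(\min_v\max_y\big[y^\top Hv+\psi(v,y)\big]<t\Big)\le2\,\bP\Big(\min_v\max_y\big[\|y\|_2\,g^\top v+\|v\|_2\,h^\top y+\psi(v,y)\big]\le t\Big).
\end{align}

\subsection{Proof of Lemma \ref{l:track}}

We first compute the variances produced by \eqref{eq:rec}, uniformly in the controls.

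\begin{lem}\label{l:step}
Fix $L,s,s'$ and write $q=\av{w^2}\av{u^2}$. The suprema over $w\in[-L,L]^n$ and $u\in[-L,L]^m$ of
\begin{align*}
\big\|\diag(Z_sZ_{s'}^\top)-\mathbf 1_{s=s'}\,q^s\big\|_n\quad\text{and}\quad\big\|\diag(Y_sY_{s'}^\top)-\mathbf 1_{s=s'}\av{w^2}q^s\big\|_n
\end{align*}
tend to $0$ in probability.
\end{lem}

\begin{proof}
Fix $w,u$ and a diagonal sign matrix $D$. Consider an alternating word in the letters $A,A^\top$, with bounded deterministic diagonal matrices in between. By Wick's formula, $n^{-1}$ times its expected trace equals, up to $O(1/n)$, a sum over noncrossing pairings of the letters. A pairing is evaluated by repeatedly contracting a neighboring pair $A\diag(v)A^\top$ or $A^\top\diag(v)A$ to $\av vI$.

By induction on \eqref{eq:rec}, $Z_s$ is obtained from the word $(A^\top UAW)^s$ by summing, with sign $(-1)^l$, over all ways to contract $l\ge0$ disjoint pairs of neighboring letters. The same holds for $Y_s$ and the word $AW(A^\top UAW)^s$. By inclusion and exclusion, the pairings that contribute to $n^{-1}\E\tr(DZ_sZ_{s'}^\top)$ are those with no neighboring pair inside either factor. Being noncrossing, they have no pair at all inside either factor. This forces $s=s'$ and leaves only the nested pairing, whose value is $q^s\tr(D)/n$. For $Y$, the nested pairing has one more factor $\av{w^2}$.

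On $\{\|A\|_{\rm op}\le C_0\}$, these normalized traces are $O(1/n)$-Lipschitz functions of $G$. Composing them with the projection onto this set changes their means by $o(1)$. So on this set, a deviation of fixed size $\eta$ has probability at most $e^{-\Omega(n^2)}$. This allows a union bound over all $D$ and over an $\ell^\infty$-net of pairs $(w,u)$ of size $e^{O(n)}$. The traces are $O(1)$-Lipschitz in $(w,u)$ for the $\ell^\infty$ norm, so the estimate extends to all pairs. Maximizing over $D$ shows that the average absolute error on the diagonal is small. The diagonal entries are bounded, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:track}]
Write $a\approx b$ if the following holds for every tolerance and all large enough fixed $M$: when $A$ lies in an event of high probability, $a$ and $b$ agree within that tolerance with probability $1-e^{-\Omega(n)}$, uniformly in $P$ and $x$. A \emph{test} is a family of functions $\psi_i$ with a fixed bound on their sizes and Lipschitz constants. For columns, $\psi_i$ may depend on $\zeta_i$. We claim that for all tests, uniformly given that bound,
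\begin{align}\label{eq:lln}
\av{\psi(z^1,\dots,z^j)}\approx\av{\E\psi(g_1,\dots,g_j)},\qquad\av{\psi(y^1,\dots,y^j)}\approx\av{\E\psi(g_1,\dots,g_j)}.
\end{align}
For $j=0$ this is Hoeffding's inequality. Assume it for $j-1$. Then the vectors used in round $j$ satisfy $\av w\approx c_j$, $\av{w^2}\approx1$ and $\av{u^2}\approx\rho_j^2$, and their entries are at most $L$ in absolute value.

Condition on the labels and the earlier seeds. Then $z^j$ is a centered Gaussian vector whose covariance has norm at most $C_{L,M}$. By Lemma \ref{l:step}, its vector of variances is within $o(1)$, in $\|\cdot\|_n$, of the constant $(1-\rho_j^2)\sum_{s\le M}q^s$. This constant is $\approx1$, because $q\approx\rho_j^2$ stays away from $1$, where the geometric sums are Lipschitz uniformly in $M$. Gaussian concentration therefore gives
\begin{align*}
\av{\psi(z^1,\dots,z^j)}\approx\av{\E_{g_j}\psi(z^1,\dots,z^{j-1},g_j)}.
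\end{align*}
The right side is again a test, so the induction hypothesis applies. The same argument works for $y^j$, and \eqref{eq:lln} follows.

Similarly $\|Y_M\xi^j\|_n\approx0$, since $q^M$ is small. So \eqref{eq:identity} gives $\|A(w^jz^j)-\sigma^jy^j\|_n\approx0$. The defect of the output is therefore approximately
\begin{align*}
\Big\|\,\Big|x+\sum_ja_jw^jz^j\Big|-1\Big\|_n+\Big\|\Big(\Big|Ax+\sum_ja_j\sigma^jy^j\Big|-\kappa\Big)_+\Big\|_n .
\end{align*}
The variance estimates and Gaussian concentration also show that $\|(|z^j|-b)_+\|_n$ and $\|(|y^j|-b)_+\|_n$ are as small as we wish for a large constant $b$. So we may truncate the factors $z^j,y^j$ above at $b$, and do the same to the factors $g_j$ in $\cL_\kappa$. After this, the squares of both terms are averages of tests, and \eqref{eq:lln} completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{l:extract}}\label{ss:extract}

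For $\Sigma\in\Gamma_k$, define the column and row volatilities by $w_i=\Sigma_{ii}^{1/2}$ and $\sigma_r=(A\Sigma A^\top)_{rr}^{1/2}$. Then $\av{w^2}=1$ and $\av{\sigma^2}\le C_0^2$. They obey the budget constraint of \cite{HSS26}, even when $\Sigma$ depends on $A$.

\begin{lem}\label{l:budget}
For every $\eta>0$ and all large enough fixed $k$, with high probability every $\Sigma\in\Gamma_k$ satisfies $\|(1-\sigma)_+\|_n\le\av w+\eta$.
\end{lem}

\begin{proof}
Fix $b,\gamma>0$. We claim that for large $k$, with high probability,
\begin{align}\label{eq:spectral}
\av{\lambda w^2}+\av{d\sigma^2}\ge\Big\langle\frac d{1+d}\Big\rangle-\gamma
\end{align}
for all $\Sigma\in\Gamma_k$, $d\in[0,b]^m$ and $\lambda\in(0,b]^n$ with $\av{1/\lambda}\le1$. Rounding the entries of $\lambda$ and $d$ up to a fine grid of positive numbers keeps these conditions, raises the right side, and raises the left side by at most $\gamma/2$. So it suffices to treat $e^{O(n)}$ pairs $(\lambda,d)$, with $\gamma/2$ in place of $\gamma$.

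Fix such a pair, with diagonal matrices $\Lambda,D$. The left side of \eqref{eq:spectral} is at least
\begin{align*}
\lambda_{\min}(\Lambda+A^\top DA)\ge\min_{\|v\|_2=1}\ \max_{\|y\|_2\le C_0}\big[2y^\top Av-y^\top D^{-1}y+v^\top\Lambda v\big].
\end{align*}
Apply \eqref{eq:gordon}. In the auxiliary problem, take $y=n^{-1/2}hd/(1+d)$ and minimize over all $v\in\bR^n$. With high probability this gives the lower bound
\begin{align*}
2n^{-1/2}h^\top y-y^\top D^{-1}y-\|y\|_2^2\,\av{g^2/\lambda}\ \ge\ \Big\langle\frac d{1+d}\Big\rangle-o(1).
\end{align*}
This bounds the median of $\Psi(G)=\min_{\Sigma\in\Gamma_k}(\av{\lambda w^2}+\av{d\sigma^2})^{1/2}$ from below. Since $\av{d\sigma^2}=n^{-2}\|D^{1/2}G\Sigma^{1/2}\|_F^2$, the function $\Psi$ is $\sqrt{b/(kn)}$-Lipschitz. So the failure probability for one pair is at most $e^{-c_{b,\gamma}kn}$. For large $k$, a union bound proves \eqref{eq:spectral}.

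Now take $\gamma<1$ and $b=2/\gamma$. Given $\Sigma$, put
\begin{align*}
a=\av w+\gamma,\qquad\lambda=\frac a{w+\gamma},\qquad\hat\sigma=\min(1,\sigma+\gamma),\qquad d=\frac1{\hat\sigma}-1 .
\end{align*}
Then $\av{1/\lambda}=1$, $\av{\lambda w^2}\le a^2$, $d/(1+d)=1-\hat\sigma$ and $d\sigma^2\le\hat\sigma(1-\hat\sigma)$. So \eqref{eq:spectral} gives $\av{(1-\hat\sigma)^2}\le a^2+\gamma$. Since $(1-\sigma)_+\le1-\hat\sigma+\gamma$, the lemma follows for small $\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:extract}]
A face of $\bar S_\kappa$ with set of free coordinates $J$ satisfies $\sum_{i\in J}|A_{1i}|\le\kappa$. With high probability only $O(n^{3/4})$ of the $|G_{1i}|$ are below $n^{-1/4}$, and then every such face has $|J|=O(n^{3/4})$. Fix $A$ for which this and Lemma \ref{l:budget} hold.

Put $\delta=(1-\veps^2)/(T+1)$. We will take $k$ and $T$ large, depending on $\veps$. Write $o_*(1)$ for a quantity that can be made arbitrarily small in this way, uniformly in large $n$, in $\cC$ and in all indices. Constants $C_\veps$ do not depend on $k$ or $T$.

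\medskip\noindent\emph{Step 1: choice of a path.}
Let $K$ be the image of a $k$-web in $\cC$. Take $X_t$ and $\tau$ from Lemma \ref{l:hull} with $\eta=0.01$. Let $t_0=0$, and let $t_j$ be independent and uniform on $[j\delta,(j+1)\delta]$ for $1\le j\le T$. Put $x_j=X_{t_j}$. We list several events, each of probability at least $0.99$.

First, $\dist(X_\tau,K)\le1$. Next, $K$ lies in the convex set $Q_\kappa$, so $\dist(X_t,Q_\kappa)$ is a submartingale. By Doob's inequality it stays below $1$ up to time $\tau$. Let $\tau'$ be the minimum of $\tau$ and the first time this distance reaches $1$. Up to time $\tau'$, all entries of $X_t$ and $AX_t$ are bounded by $C$.

The martingale $\|X_t\|_n^2-t$ has quadratic variation rate at most $4\|X_t\|_n^2/k$. For large $k$ it stays within $\veps^2/2$ of $0$ up to time $\tau'\wedge2$. On these three events, $\tau'=\tau$, $\|X_t\|_n^2\le1+o(1)$ for $t\le\tau$, and $\|X_\tau\|_n^2=1+o(1)$. Hence $|\tau-1|\le\veps^2$, and $t_T\le\tau$.

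It\^o's formula gives $\E\|X_t-X_s\|_n^4\le3(t-s)^2$. So for large $T$ we have $\|x_j-x_{j-1}\|_n\le\veps$ for all $j$. By Doob's inequality, $\|X_t-x_T\|_n\le C\veps$ for $t_T\le t\le1+\veps^2$. Together these events give part 2, with $v$ a vertex of a face containing the point of $K$ nearest to $X_\tau$. In particular $\Delta_\kappa(x_T)\le C\veps$.

The last two events treat columns and rows alike. Let $h_t$ be $X_t$ with $N=n$, or $AX_t$ with $N=m$. Let $\nu_{i,t}$ be the volatility of $h_{i,t}$. Let $\varphi$ be the density of $\veps\zeta$, where $\zeta$ is standard logistic. The derivatives of $\log\varphi$ of every positive order are bounded. Define
\begin{align*}
p_t(y)=\frac1N\sum_i\varphi(y-h_{i,t}),\qquad q_t(y)=\frac1N\sum_i\nu_{i,t}^2\,\varphi(y-h_{i,t}),\qquad s_t=\sqrt{q_t/p_t}.
\end{align*}
For $t\le\tau'$, each $\varphi(y-h_{i,t})$ is within a factor $C_\veps$ of $\varphi(y)$. So $|q_t''|\le C_\veps\varphi$, and $s_t$ and its first three derivatives are bounded by $C_\veps$. After time $\tau'$, freeze $p_t$ and put $q_t=0$.

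By It\^o's formula, $p_t(y)-p_0(y)-\frac12\int_0^tq_u''(y)\,du$ is a martingale. The covariance rate of $h_t$ has norm at most $Cn/k$, so this martingale has quadratic variation rate at most $C_\veps\varphi(y)^2/k$. Given the path $X$, the sampling errors $\delta q''_{t_j}(y)-\int_{j\delta}^{(j+1)\delta}q''_u(y)\,du$, for $j\ge1$, are independent, centered and at most $C_\veps\delta\varphi(y)$ in size. Put
\begin{align*}
E_l=p_{t_l}-p_0-\frac\delta2\sum_{j<l}q''_{t_j}.
\end{align*}
Doob's inequality gives $\E\max_l|E_l(y)|\le C_\veps(k^{-1/2}+\delta^{1/2})\varphi(y)$. So our last two events are
\begin{align}\label{eq:fp}
\int\max_{l\le T}|E_l(y)|\,dy=o_*(1),
\end{align}
for columns and for rows. Fix an outcome in all of these events. From now on the points $x_j$ and the functions $p_{t_j},s_{t_j}$ are deterministic.

\medskip\noindent\emph{Step 2: a scalar Markov chain.}
For $0\le l\le T$, let $H_l$ have density $p_{t_l}$, and put
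\begin{align}\label{eq:chain}
H_j=H_{j-1}+\sqrt\delta\,s_{t_{j-1}}(H_{j-1})\,g_j,\qquad l<j\le T .
\end{align}
We claim that for $l\le J\le T$,
\begin{align}\label{eq:mimic}
\E\psi(H_J)=\int\psi\,p_{t_J}+o_*(1),
\end{align}
uniformly over functions $\psi$ whose $C^3$ norm is at most a given constant. Let $\psi_J=\psi$ and $\psi_{j-1}(y)=\E\psi_j(y+\sqrt\delta\,s_{t_{j-1}}(y)g_j)$. Differentiate up to three times. The term with the highest derivative of $\psi_j$ carries a power of $1+\sqrt\delta\,s'_{t_{j-1}}g_j$, whose absolute moments are $1+O(\delta)$. The other terms are $O(\delta)\|\psi_j\|_{C^3}$ after one Gaussian integration by parts. Thus $\|\psi_{j-1}\|_{C^3}\le(1+C_\veps\delta)\|\psi_j\|_{C^3}$, and all these norms are bounded.

Taylor's formula now gives $\psi_{j-1}=\psi_j+\frac\delta2s_{t_{j-1}}^2\psi_j''+O(\delta^{3/2})$. Since $s^2p=q$, integration by parts yields
\begin{align*}
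\int\psi_j\,p_{t_j}-\int\psi_{j-1}\,p_{t_{j-1}}=\int\psi_j\,(E_j-E_{j-1})+O(\delta^{3/2}).
\end{align*}
Sum over $l<j\le J$. Summation by parts, the bound $|\psi_j-\psi_{j-1}|=O(\delta)$ and \eqref{eq:fp} prove \eqref{eq:mimic}. By smoothing, \eqref{eq:mimic} extends to bounded Lipschitz functions. Both laws have fourth moments at most $C_\veps$, so by truncation it also extends to $(|y|-1)^2$ and $(|y|-\kappa)_+^2$.

For a uniform index $I$, the number $s_t(y)^2$ is the conditional mean of $\nu_{I,t}^2$ given $h_{I,t}+\veps\zeta=y$. The function $\sqrt z$ is concave and $(1-\sqrt z)_+^2$ is convex. Write $s=s_{t_{j-1}}(H_{j-1})$, and let $w,\sigma$ be the volatilities at time $t_{j-1}$. Jensen's inequality, \eqref{eq:mimic} and $\Delta_\kappa(x_T)\le C\veps$ give
\begin{align}
\text{columns:}\quad&\E s^2=1+o_*(1),\qquad\E s\ge\av w-o_*(1),\qquad\E(|H_T|-1)^2\le C\veps^2,\label{eq:cols}\\
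\text{rows:}\quad&\frac mn\,\E(1-s)_+^2\le\|(1-\sigma)_+\|_n^2+o_*(1),\qquad\E(|H_T|-\kappa)_+^2\le C\veps^2.\label{eq:rows}
\end{align}

\medskip\noindent\emph{Step 3: the strategies.}
In $P_l$, take $w^j=\sigma^j=1$ for $j\le l$. Give column $i$ a logistic label $\zeta_i$, start the column chain at $(x_l)_i+\veps\zeta_i$, and let $w_i^j=s_{t_{j-1}}(H_{j-1})$ for $j>l$. Then
\begin{align*}
(x_l)_i+\sum_ja_jw^j_ig_j=H_T-\veps\zeta_i .
\end{align*}
For row $r$, start the row chain at $(Ax_l)_r+\veps\zeta$. Replace $sg_j$ in \eqref{eq:chain} by $\min(s,1)g_j+(s^2-1)_+^{1/2}g_j'$, with independent standard Gaussians $g'_j$. This does not change the law of the chain. Let $\sigma_r^j$ be the average of $\min(s,1)$ over $\zeta$ and $g'$. Then
\begin{align*}
(Ax_l)_r+\sum_ja_j\sigma^j_rg_j=\E[H_T\mid g_1,\dots,g_T].
\end{align*}
Averaging over $i$ or $r$ gives the initial density $p_{t_l}$. By \eqref{eq:cols}, \eqref{eq:rows}, Jensen's inequality and Lemma \ref{l:budget}, these controls have loss at most $C\veps$ and satisfy
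\begin{align*}
\av{\E(w^j)^2}=1+o_*(1),\qquad\av{\E(1-\sigma^j)^2}^{1/2}\le\av{\E w^j}+o_*(1).
\end{align*}
Fix $k$ and $T$ so that these errors are at most $\veps/10$ and $\delta\le\veps^2$.

Three small corrections remain. The controls are bounded by $C_\veps$ and are equicontinuous in $g$ on compact sets, uniformly in $n$, $\cC$, the indices and the labels. Truncating their arguments and smoothing makes them uniformly Lipschitz, at a cost of at most $\veps/10$ in $L^2$. Next, rescale $w^j$ so that $\av{\E(w^j)^2}=1$. Finally, multiply $1-\sigma^j$ by the largest factor in $[0,1]$ for which $\rho_j\le1-\veps$. Each control changes by at most $C\veps$ in the norm $\av{\E(\cdot)^2}^{1/2}$. Since $\sum_ja_j^2\le1$, the loss changes by at most $C\veps$.

For a large constant $L$, we have obtained $L$-strategies satisfying part 1. When $l=0$ we have $x_0=0$, so all columns have the same instructions, as do all rows. The slack $\rho_j\le1-\veps$ covers the difference between $m/n$ and $\alpha$. This proves part 3.
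\end{proof}

\subsection{Proof of Lemma \ref{l:round}}

We first show that a point of small defect is close to the polytope.

\begin{lem}\label{l:repair}
With high probability, for all $\kappa>0$ and $x\in\bR^n$ there is $y\in Q_\kappa$ with $\|x-y\|_n\le C_\alpha\Delta_\kappa(x)/\min(\kappa,1)$.
\end{lem}

\begin{proof}
We claim that for some $\gamma=\gamma(\alpha)\in(0,1/3)$, with high probability,
\begin{align}\label{eq:kashin}
\|A^\top v\|_1+\|v\|_1\ge\gamma\sqrt n\,\|v\|_2\qquad\text{for all }v\in\bR^m.
\end{align}
It suffices to consider unit vectors with $\|v\|_1\le\gamma\sqrt n$. Apply \eqref{eq:gordon} to $\|G^\top v\|_1=\max_{y\in\{\pm1\}^n}y^\top G^\top v$. The auxiliary value is $\|h\|_1+\sqrt n\min_vg^\top v$. Take $b$ large and then $\gamma$ small. With high probability, $\|h\|_1\ge0.7n$ and $|g^\top v|\le b\gamma\sqrt n+\|(|g|-b)_+\|_2\le0.2\sqrt n$ for all such $v$. This proves \eqref{eq:kashin}.

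The left side of \eqref{eq:kashin} is the support function of $A[-1,1]^n+[-1,1]^m$. So this set contains every $e$ with $\|e\|_n\le\gamma$. Let $x'=\cl(x)$, and let $e$ be $Ax'$ minus its truncation to $[-\kappa,\kappa]$. Then $\|x-x'\|_n+\|e\|_n\le C_\alpha\Delta_\kappa(x)$. Write $e=Az+z'$ with $\|z\|_\infty,\|z'\|_\infty\le\lambda:=\|e\|_n/\gamma$. The point $y=(x'-z)/(1+\lambda/\min(\kappa,1))$ lies in $Q_\kappa$ and is as close as required.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:round}]
With high probability, Lemma \ref{l:repair} holds, $\max|A_{ri}|\le n^{-2/5}$, and $n^{-1}\sum_iG_{ri}^4\le4$ for all $r$. Fix such an $A$. Take $\veps_*$ small enough that all $\kappa^{(s)}$ are at most $(\kappa+\kappa')/2$.

Suppose that $\Delta_{\kappa^{(s)}}(x^s)\le\veps_s$, and write $y=y^s$ and $x^+=x^{s+1}$. By Lemma \ref{l:repair}, both $\|y-x^s\|_n$ and $\|1-y^2\|_n$ are at most $C\veps_s$. We have $x_i^+=\sgn(y_i-\tau^s_i)$ unless $|y_i-\tau^s_i|<2/n$. So the $x_i^+$ are independent, with mean $y_i+O(1/n)$ and variance at most $1-y_i^2+O(1/n)$. By Cauchy--Schwarz, each entry of $A(x^+-y)$ has variance at most $C\veps_s$ and mean $O(n^{-1/2})$. As $\veps_s\ge n^{-1/4}/2$, Bernstein's inequality gives
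\begin{align}\label{eq:bernstein}
\bP\big(|(A(x^+-y))_r|>t\big)\le2\exp(-ct\veps_s^{-3/4})\qquad\text{for }t\ge\veps_s^{1/4}.
\end{align}
Hence $\|(|Ax^+|-\kappa^{(s+1)})_+\|_n$ has median at most $C\exp(-c\veps_s^{-1/2})\le\veps_s/8$, if $\veps_*$ is small. It is a convex $C_0n^{-1/2}$-Lipschitz function of $x^+$. By Talagrand's inequality \cite{Tal95}, a convex $\lambda$-Lipschitz function of independent variables in $[-1,1]$ exceeds its median by $t$ with probability at most $4e^{-t^2/(16\lambda^2)}$. So our function is at most $\veps_s/4$, except with probability $e^{-c\sqrt n}$.

Except with probability $\exp(-n^{1/3})$, at most $n^{1/3}$ coordinates have $|y_i-\tau^s_i|\le3/n$. In that case $\||x^+|-1\|_n\le n^{-1/3}\le\veps_s/4$. Thus $\Delta_{\kappa^{(s+1)}}(x^+)\le\veps_{s+1}$, and the induction continues. By Hoeffding's inequality, also $\|x^+-y\|_n^2\le C\veps_s$ except with probability $e^{-c\sqrt n}$. Summing over $s$ gives the distance bound.

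In the last round, \eqref{eq:bernstein} and a union bound over the rows give $\|Ax^{R+1}\|_\infty\le\kappa^{(R+1)}$, except with probability $2m\exp(-cn^{1/8})$. The point $x^{R+1}$ has at most $n^{1/3}$ fractional entries. Replacing them by signs changes each entry of $Ax^{R+1}$ by at most $2n^{1/3-2/5}=o(1)$. So the smallest face containing $x^{R+1}$ lies in $\bar S_{\kappa'}$. This proves part 1.

For part 2, start from $x^0=f(\theta)$ and use the thresholds $\tau_i^s(\theta)=\operatorname{erf}(\xi_i^s\cdot\theta/\sqrt2)$, where the $\xi_i^s$ are independent standard Gaussian vectors. For fixed $\theta$ these thresholds are independent and uniform on $[-1,1]$. Projections are $1$-Lipschitz and $R=O(\log n)$. So with high probability all of $\tau^s$, $y^s$ and $x^s$ are $\frac12$-H\"older in $\theta$ with constant $e^{O(\log^2n)}$. By the net argument, there is a choice of the $\xi_i^s$ such that for every $\theta$, at most $n^{1/3}$ coordinates have $|y^R_i-\tau^R_i|<2/n$, and $\|Ax^{R+1}\|_\infty\le\kappa^{(R+1)}+o(1)$. As above, $\hat f(\theta):=x^{R+1}$ lies in $\bar S_{\kappa'}$.

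The projections, the thresholds and $\cl$ are odd, so $\hat f$ is odd when $f$ is. A point of $S_\kappa$ is fixed by every round, whatever the thresholds. This completes the proof.
\end{proof}

\begin{thebibliography}{GKPX22}
\small

\bibitem[ALS21]{ALS21} E. Abbe, S. Li and A. Sly. Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron. \emph{FOCS}, 2021.

\bibitem[ALS22]{ALS22} E. Abbe, S. Li and A. Sly. Binary perceptron: efficient algorithms can find solutions in a rare well-connected cluster. \emph{STOC}, 2022. arXiv:2111.03084.

\bibitem[Ann+23]{Ann23} B. L. Annesi, C. Lauditi, C. Lucibello, E. M. Malatesta, G. Perugini, F. Pittorino and L. Saglietti. Star-shaped space of solutions of the spherical negative perceptron. \emph{Phys. Rev. Lett.} 131, 2023.

\bibitem[APZ19]{APZ19} B. Aubin, W. Perkins and L. Zdeborov\'a. Storage capacity in symmetric binary perceptrons. \emph{J. Phys. A} 52, 2019.

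\bibitem[Bal+15]{BIL15} C. Baldassi, A. Ingrosso, C. Lucibello, L. Saglietti and R. Zecchina. Subdominant dense clusters allow for simple learning and high computational performance in neural networks with discrete synapses. \emph{Phys. Rev. Lett.} 115, 2015.

\bibitem[Bal+21]{BLM21} C. Baldassi, C. Lauditi, E. M. Malatesta, G. Perugini and R. Zecchina. Unveiling the structure of wide flat minima in neural networks. \emph{Phys. Rev. Lett.} 127, 2021.

\bibitem[Bar25]{Bar25} D. Barbier. Finding the right path: statistical mechanics of connected solutions in constraint satisfaction problems. arXiv:2505.20954, 2025.

\bibitem[Dra+18]{Dra18} F. Draxler, K. Veschgini, M. Salmhofer and F. Hamprecht. Essentially no barriers in neural network energy landscape. \emph{ICML}, 2018.

\bibitem[GKPX22]{GKPX22} D. Gamarnik, E. C. K{\i}z{\i}lda\u{g}, W. Perkins and C. Xu. Algorithms and barriers in the symmetric binary perceptron model. \emph{FOCS}, 2022.

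\bibitem[Gar+18]{Gar18} T. Garipov, P. Izmailov, D. Podoprikhin, D. Vetrov and A. G. Wilson. Loss surfaces, mode connectivity, and fast ensembling of DNNs. \emph{NeurIPS}, 2018.

\bibitem[GHLS26]{GHLS26} S. Gong, B. Huang, S. Li and M. Sellke. Stable algorithms cannot reliably find isolated perceptron solutions. arXiv:2604.00328, 2026.

\bibitem[GL26]{GL26} S. Gong and S. Li. Strong freezing in binary perceptron models. arXiv:2610.06275, 2026.

\bibitem[Gor85]{Gor85} Y. Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.} 50, 1985.

\bibitem[Gy\"o86]{Gyo86} I. Gy\"ongy. Mimicking the one-dimensional marginal distributions of processes having an It\^o differential. \emph{Probab. Theory Related Fields} 71, 1986.

\bibitem[HL13]{HL13} F. R. Harvey and H. B. Lawson. $p$-convexity, $p$-plurisubharmonicity and the Levi problem. \emph{Indiana Univ. Math. J.} 62, 2013.

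\bibitem[HS25]{HS25} B. Huang and M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. \emph{Comm. Pure Appl. Math.} 78, 2025.

\bibitem[HSS26]{HSS26} B. Huang, M. Sellke and N. Sun. Algorithmic threshold for high-dimensional projection pursuit I: general theory. arXiv:2608.29416, 2026.

\bibitem[Ken24]{Ken24} J. Kent-Dobias. On the topology of solutions to random continuous constraint satisfaction problems. arXiv:2409.12781, 2024.

\bibitem[KR98]{KR98} J. H. Kim and J. R. Roche. Covering cubes by random half cubes, with applications to binary neural networks. \emph{J. Comput. System Sci.} 56, 1998.

\bibitem[KM89]{KM89} W. Krauth and M. M\'ezard. Storage capacity of memory networks with binary couplings. \emph{J. Physique} 50, 1989.

\bibitem[Mil63]{Mil63} J. Milnor. \emph{Morse Theory}. Princeton University Press, 1963.

\bibitem[Mon19]{Mon19} A. Montanari. Optimization of the Sherrington--Kirkpatrick Hamiltonian. \emph{FOCS}, 2019.

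\bibitem[PX21]{PX21} W. Perkins and C. Xu. Frozen 1-RSB structure of the symmetric Ising perceptron. \emph{STOC}, 2021.

\bibitem[Sub21]{Sub21} E. Subag. Following the ground states of full-RSB spherical spin glasses. \emph{Comm. Pure Appl. Math.} 74, 2021.

\bibitem[Sub24]{Sub24} E. Subag. Free energy landscapes in spherical spin glasses. \emph{Duke Math. J.} 173, 2024.

\bibitem[Tal95]{Tal95} M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES} 81, 1995.

\bibitem[TOH15]{TOH15} C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. \emph{COLT}, 2015.

\bibitem[ZS26]{ZS26} D. Zhang and H. Sun. The regular algorithmic capacity of the binary perceptron. arXiv:2612.20896, 2026.

\end{thebibliography}
\end{document}
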